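\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\ccone}{\overline{\operatorname{cone}}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{A short proof of Hundal's Lemma for convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bauschke, Ouyang, and Wang extended Hundal's inequality for the Dixmier angle from linear subspaces to closed convex cones in a real Hilbert space. Their theorem assumes that the angle between the two cones is positive, and its proof rests on an asymptotic estimate along maximizing sequences.

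This note gives a short and self-contained proof, which requires only that the cones intersect trivially. The steps of the method of alternating projections shrink by the cosine of the dual angle, and adding up their squares yields the inequality. The same argument proves the conical version of Solmon's identity, assuming only that the intersection of the cones and the intersection of their dual-polar pair are linear subspaces. If moreover the Friedrichs angle is positive, then the cones themselves must be linear, which answers a question of Bauschke, Ouyang, and Wang in the negative.
\end{abstract}

\maketitle

\section{Introduction}

In all that follows,
\[
\boxed{\text{$K_1$ and $K_2$ are nonempty closed convex cones in a real Hilbert space $\HH$.}}
\]
We write $\innp{\cdot,\cdot}$, $\norm{\cdot}$, and $\BB$ for the inner product, the norm, and the closed unit ball. A nonempty set $C\subseteq\HH$ has the polar cone $C^\ominus:=\{u\in\HH \mid (\forall x\in C)\ \innp{x,u}\le 0\}$ and the dual cone $C^\oplus:=-C^\ominus$. The following angles go back, in this generality, to Deutsch and Hundal.

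\begin{definition}{\bf (Dixmier and Friedrichs angle)} (see \cite[Definitions~2.3 and 3.2, Proposition~3.3]{DH})
For nonempty convex sets $C,D\subseteq\HH$, the cosine of the \emph{Dixmier angle} is
\[
c_0(C,D):=\sup\big\{\innp{x,y} \;\big|\; x\in\ccone(C)\cap\BB,\ y\in\ccone(D)\cap\BB\big\}.
\]
The cosine of the \emph{Friedrichs angle} between $K_1$ and $K_2$ is
\[
c(K_1,K_2):=c_0\big(K_1\cap(K_1\cap K_2)^\ominus,\ K_2\cap(K_1\cap K_2)^\ominus\big).
\]
\end{definition}

Deutsch's survey \cite{Deutsch1995} contains three results that compare the angles of two closed linear subspaces with those of their orthogonal complements: Hundal's Lemma, the theorem of Krein, Krasnoselskii, and Milman, and Solmon's identity (Lemma~14, Theorem~15, and Theorem~16 there). The main theorem of \cite{BOW} carries the first of these over to cones.

\begin{fact}{\bf (Bauschke, Ouyang, and Wang)} {\rm (see \cite[Theorem~3.1]{BOW})} \label{f:BOW}
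If $c_0(K_1,K_2)<1$, then every convex set $X$ with $K_1-K_2\subseteq X\subseteq\HH$ satisfies
\[
c_0(K_1,K_2)\le c_0(K_1^\oplus\cap X,K_2^\ominus\cap X)\le c_0(K_1^\oplus,K_2^\ominus).
\]
\end{fact}

The proof in \cite{BOW} chooses maximizing sequences of unit vectors $x_k\in K_1$ and $y_k\in K_2$ for $\gamma:=c_0(K_1,K_2)$ and projects each $x_k$ twice. It then uses that $\alpha_k:=\norm{\Pro_{K_2}x_k}\to\gamma$ and that the cosine between the two residuals is at least
\begin{equation}\label{e:old}
\alpha_k-\sqrt{\frac{\gamma^2-\alpha_k^2}{1-\gamma^2}}.
\end{equation}
For both claims, the reader is sent to the technique of \cite[Lemma~14]{Deutsch1995}. Recently, Bauschke, Khan, and Moursi \cite{BKM} found a short proof of Solmon's identity that bypasses Hundal's Lemma. It combines the self-adjointness of linear projectors with a density argument, and it does not treat cones.

\emph{The purpose of this note is to prove Fact~\ref{f:BOW} directly from the characterization of the projection onto a cone.} One telescoping sum takes the place of the maximizing sequences and of the estimate \eqref{e:old}. As there is no division by $1-\gamma^2$, the hypothesis $c_0(K_1,K_2)<1$ relaxes to $K_1\cap K_2=\{0\}$.

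The ingredients are familiar. Testing the dual angle on projection residuals is the idea of Hundal's Lemma and of \cite{BOW}. That an angle condition on normal vectors makes the steps of alternating projections shrink is the mechanism behind the convergence results of Lewis, Luke, and Malick \cite{LLM} and, for restricted normals, of Bauschke, Luke, Phan, and Wang \cite{BLPW}. Telescoping the squared steps is classical in the study of alternating projections (see \cite[Chapter~9]{D2012}). Our observation is that these devices together give the sharp inequality between the angles with no further estimate.

Section~\ref{sec:aux} records two textbook facts. Section~\ref{sec:pos} contains the proof, followed by conical forms of the other two results from Deutsch's survey. In Section~\ref{sec:neg}, we answer the closing question of \cite{BOW}. As in \cite{BC2017}, $\Pro_K$ is the nearest-point projection onto $K$, and $\ccone(C)$ is the smallest closed convex cone containing $C$.

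\section{Auxiliary results}\label{sec:aux}

By its definition, $c_0$ takes values in $[0,1]$, does not decrease when its arguments are enlarged, and satisfies
\begin{equation}\label{e:CS}
(\forall u\in C)(\forall v\in D)\quad \innp{u,v}\le c_0(C,D)\norm{u}\norm{v}.
\end{equation}
Of the next two facts, only the first is needed for the main theorem.

\begin{fact}{\rm \cite[Proposition~6.28]{BC2017}} \label{f:proj}
If $K\subseteq\HH$ is a nonempty closed convex cone and $x\in\HH$, then $x-\Pro_Kx\in K^\ominus$ and $x-\Pro_Kx\perp\Pro_Kx$.
\end{fact}

\begin{fact}{\rm \cite[Theorem~4.5]{D2012}} \label{f:bipolar}
If $C\subseteq\HH$ is nonempty, then $C^\ominus$ and $C^\oplus$ are closed convex cones, and $C^{\oplus\oplus}=C^{\ominus\ominus}=\ccone(C)$.
\end{fact}

\section{Positive results}\label{sec:pos}

A unit vector in $K_1\cap K_2$ forces $c_0(K_1,K_2)=1$. Hence the following theorem contains Fact~\ref{f:BOW}.

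\begin{theorem}{\bf (Hundal's Lemma for cones)} \label{t:main}
If $K_1\cap K_2=\{0\}$, then every convex set $X$ with $K_1-K_2\subseteq X\subseteq\HH$ satisfies
\[
c_0(K_1,K_2)\le c_0(K_1^\oplus\cap X,K_2^\ominus\cap X)\le c_0(K_1^\oplus,K_2^\ominus).
\]
\end{theorem}

\begin{proof}
The right inequality is the monotonicity of $c_0$. For the left one, call the middle term $\delta$; we may assume that $\delta<1$. Take $x_0\in K_1\cap\BB$ and project alternately:
\[
x_1:=\Pro_{K_2}x_0,\quad x_2:=\Pro_{K_1}x_1,\quad x_3:=\Pro_{K_2}x_2,\quad\ldots
\]
The signed steps $v_n:=(-1)^n(x_n-x_{n+1})$ lie in $K_1-K_2\subseteq X$. By Fact~\ref{f:proj}, they belong alternately to $K_2^\ominus$ and to $K_1^\oplus$. Since $x_{n+2}$ is the projection of $x_{n+1}$ onto a cone that contains $x_n$, the same fact gives
\[
\innp{v_{n+1},v_n-v_{n+1}}=\innp{x_{n+2}-x_{n+1},\,x_n-x_{n+2}}\ge0.
\]
With \eqref{e:CS}, we get $\norm{v_{n+1}}^2\le\innp{v_{n+1},v_n}\le\delta\norm{v_{n+1}}\norm{v_n}$, and so
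\begin{equation}\label{e:step}
\norm{v_{n+1}}\le\delta\norm{v_n}.
\end{equation}
Thus $(x_n)$ is a Cauchy sequence. Its limit lies in $K_1\cap K_2$ and is therefore $0$. By Pythagoras, $\norm{v_n}^2=\norm{x_n}^2-\norm{x_{n+1}}^2$, whence
\begin{equation}\label{e:sum}
\norm{x_1}^2=\sum_{n\ge0}\norm{v_{n+1}}^2\le\delta^2\sum_{n\ge0}\norm{v_n}^2=\delta^2\norm{x_0}^2\le\delta^2.
\end{equation}
Because $x_0-x_1\in K_2^\ominus$, we conclude that
\begin{equation}\label{e:end}
(\forall y\in K_2\cap\BB)\quad \innp{x_0,y}\le\innp{x_1,y}\le\norm{x_1}\le\delta.
\end{equation}
Hence $c_0(K_1,K_2)\le\delta$.
\end{proof}

This completes the proof of Fact~\ref{f:BOW}. The rest of the note consists of comments and further results.

\begin{remark}{\bf (two projections suffice when the angle is positive)}
Under the original hypothesis $\gamma:=c_0(K_1,K_2)<1$, one may stop at $x_2$. Indeed, $\norm{x_2}^2=\innp{x_2,x_1}\le\gamma\norm{x_2}\norm{x_1}$ gives $\norm{x_2}\le\gamma\norm{x_1}$. Pythagoras and the case $n=0$ of \eqref{e:step} then yield
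\[
(1-\gamma^2)\norm{x_1}^2\le\norm{v_1}^2\le\delta^2\norm{v_0}^2\le\delta^2\big(1-\norm{x_1}^2\big).
\]
By the first two inequalities in \eqref{e:end}, the supremum of $\norm{x_1}$ over $x_0\in K_1\cap\BB$ is at least $\gamma$. Therefore $(1-\gamma^2)\gamma^2\le\delta^2(1-\gamma^2)$, that is, $\gamma\le\delta$.
\end{remark}

The hypothesis of Theorem~\ref{t:main} cannot be omitted, as $K_1=K_2=\HH\neq\{0\}$ shows. The next example confirms that it is strictly weaker than that of Fact~\ref{f:BOW}.

\begin{example}
Let $\HH=\ell^2\times\ell^2$, and let $T$ be the diagonal operator on $\ell^2$ with $Te_n=e_n/n$ for $n\ge1$. Put $K_1:=\ell^2_+\times\{0\}$ and $K_2:=\{(x,Tx)\mid x\in\ell^2_+\}$. Then $K_1\cap K_2=\{0\}$ because $T$ is injective. However, the cosine between $(e_n,0)$ and $(e_n,e_n/n)$ tends to $1$, so $c_0(K_1,K_2)=1$.
\end{example}

For the remaining results, it is convenient to abbreviate
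\begin{equation}\label{e:LN}
L:=K_1\cap K_2\quad\text{and}\quad N:=K_1^\oplus\cap K_2^\ominus=(K_1-K_2)^\oplus.
\end{equation}
By Fact~\ref{f:bipolar}, passing twice from $(K_1,K_2)$ to the dual-polar pair $(K_1^\oplus,K_2^\ominus)$ returns the original pair, and passing once interchanges $L$ and $N$.

\begin{corollary}{\bf (Krein--Krasnoselskii--Milman identity for cones)}
If $K_1\cap K_2=\{0\}$ and $K_1-K_2$ is dense in $\HH$, then $c_0(K_1,K_2)=c_0(K_1^\oplus,K_2^\ominus)$.
\end{corollary}

\begin{proof}
Here $L=N=\{0\}$, so Theorem~\ref{t:main} applies to both pairs, with $X=\HH$.
\end{proof}

The next identity is proved in \cite[Theorem~4.2]{BOW} under additional hypotheses, namely that both cosines are less than $1$ and that four conditions on closures of sums hold. The argument above needs none of these.

\begin{theorem}{\bf (Solmon's identity for cones)} \label{t:Solmon}
If $K_1\cap K_2$ and $K_1^\oplus\cap K_2^\ominus$ are linear subspaces, then
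\[
c(K_1,K_2)=c(K_1^\oplus,K_2^\ominus).
\]
\end{theorem}

\begin{proof}
By the symmetry between the two pairs, it is enough to prove ``$\le$''. Since $N$ is linear, \eqref{e:LN} shows that $X:=N^\perp=N^\ominus$ contains $K_1-K_2$. For this choice,
\[
\delta:=c_0(K_1^\oplus\cap X,K_2^\ominus\cap X)=c(K_1^\oplus,K_2^\ominus),
\]
and we may assume that $\delta<1$. Follow the proof of Theorem~\ref{t:main}, starting from any $x_0\in K_1\cap L^\perp\cap\BB$. The hypothesis $L=\{0\}$ served there only to show that the limit of $(x_n)$, a point of $L$, is $0$. This remains true: every $x_n-x_{n+1}$ lies in $K_1^\ominus\cup K_2^\ominus\subseteq L^\ominus=L^\perp$, so the limit also lies in $L^\perp$. Thus \eqref{e:sum} and \eqref{e:end} hold, and $c(K_1,K_2)\le\delta$.
\end{proof}

\begin{remark}{\bf (the linear case)}
If $K_1$ and $K_2$ are closed linear subspaces, then the hypotheses of Theorem~\ref{t:Solmon} hold automatically, and we obtain Solmon's identity $c(K_1,K_2)=c(K_1^\perp,K_2^\perp)$. As in \cite{BKM}, the closedness of $K_1+K_2$ plays no role.
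\end{remark}

\section{A negative result}\label{sec:neg}

It is asked in \cite[Question~4.1]{BOW} whether nonlinear cones can satisfy the hypotheses of \cite[Theorem~4.2]{BOW}. Those hypotheses include the ones below, so the answer is no. The proof is an approximate version of the argument for \cite[Lemma~4.1]{BOW}.

\begin{proposition}\label{p:neg}
If $K_1\cap K_2$ and $K_1^\oplus\cap K_2^\ominus$ are linear subspaces and $c(K_1,K_2)<1$, then $K_1$ and $K_2$ are linear subspaces.
\end{proposition}

\begin{proof}
Put $\gamma:=c(K_1,K_2)$ and $Q:=\Pro_{L^\perp}$. For $i\in\{1,2\}$, we have $K_i+L\subseteq K_i$ and hence $Q(K_i)\subseteq K_i\cap L^\perp$. So \eqref{e:CS} gives, for all $a\in K_1$ and $b\in K_2$,
\begin{equation}\label{e:sep}
\norm{a-b}^2\ge\norm{Qa-Qb}^2\ge(1-\gamma)\big(\norm{Qa}^2+\norm{Qb}^2\big).
\end{equation}
By \eqref{e:LN} and Fact~\ref{f:bipolar}, $\overline{K_1-K_2}=N^\oplus=N^\perp$ is a linear subspace. Given $x\in K_1$, we can therefore find $a_n\in K_1$ and $b_n\in K_2$ with $a_n-b_n\to-x$. Applying \eqref{e:sep} to $a=x+a_n$ and $b=b_n$, we see that $Qa_n\to-Qx$. Hence $-Qx\in K_1$, and $-x=-Qx-\Pro_Lx\in K_1+L\subseteq K_1$. Thus the convex cone $K_1$ is linear. Interchanging $K_1$ and $K_2$ replaces $N$ by $-N=N$ and preserves the hypotheses, so $K_2$ is linear as well.
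\end{proof}

\begin{remark}{\bf (scope of Theorem~\ref{t:Solmon})}
By Proposition~\ref{p:neg}, if one of the cones in Theorem~\ref{t:Solmon} is not linear, then both cosines there equal $1$.
\end{remark}

\end{document}
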